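# A sharp computational threshold for estimation and inference on high-dimensional individualized treatment rules with multiple treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two treatments, a sparse linear individualized treatment rule can be estimated through a convex surrogate, and its driving factors can be tested by a de-correlated score. We determine what replaces this approach when there are more treatments. The covariates are Gaussian, the best treatment is selected by linear scores involving $s$ of the $p$ covariates, and its advantage is bounded below through a margin constant $\gamma$. The outcome model is otherwise unrestricted. We identify an integer $k^*$ such that a doubly robust polynomial-time procedure learns the optimal rule from order $s^{k^*}\log p$ observations, while every algorithm making polynomially many statistical queries fails at sample size $cs^{k^*}$. For two treatments, $k^*=1$. For any larger fixed number of treatments, $k^*$ has exact order $\{\log(1/\gamma)\}^{1/2}$, although exhaustive search needs only order $s\log p$ observations. Under an index condition, we also construct a score test that detects driving factors at the rate $n^{-1/2}$ above the threshold.

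**Keywords:** Individualized treatment rule; multiple treatments; double robustness; high-dimensional inference; statistical queries.

## 1 Introduction

An individualized treatment rule assigns one of $K$ treatments to each patient on the basis of $p$ covariates. Investigators want a rule with nearly optimal mean outcome, and they want to know which covariates drive it. Direct methods (Zhao et al., 2012) are attractive because they model only the decision, which can be simple even when the outcome regression is complicated.

For two treatments, Liang et al. (2020) minimize a penalized convex surrogate of the doubly robust value. They test its coefficients with a sample-split version of the de-correlated score of Ning and Liu (2017). Their Lemma 1, in the spirit of Li and Duan (1989), links the surrogate to the true rule. Its conditions hold, for example, when the design is Gaussian and the mean outcomes depend on a single index. They leave multiple treatments to future work.

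Many surrogate and regression methods have been proposed for multiple treatments (Zhou et al., 2018; Qi et al., 2020; Zhang et al., 2020). Their Fisher consistency concerns unrestricted or correctly specified scores. It does not imply that fitting linear scores recovers a linear optimal rule. Exact value search has no such difficulty (Zhou et al., 2023), but it is a combinatorial problem. This leaves open how many patients a computationally feasible method needs when only the best treatment is known to be linear.

The closest results come from learning theory.

- Sparse homogeneous binary classifiers with bounded noise can be learned efficiently at nearly linear sparsity (Zhang, Shen and Awasthi, 2020). Diakonikolas et al. (2022) treat binary classifiers with an intercept or without a noise gap.
- With three labels, Diakonikolas, Ma, Ren and Tzamos (2025) prove hardness for specially constructed, non-Gaussian covariate laws.
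- For Gaussian covariates, Diakonikolas, Iakovidis, Kane and Zarifis (2025) prove a lower bound $p^{\Omega(K)}$, whose exponent stays bounded for fixed $K$. Their efficient algorithms, and those of Diakonikolas, Iakovidis and Ma (2026), approximate the optimal error rather than attain it. For the optimal error, the bound available from polynomial regression is $p^{\mathrm{poly}(K/\epsilon)}$ at accuracy $\epsilon$.

In this work, we find the threshold for every fixed $K$ under a Gaussian design. In the statistical query model it is $n\asymp s^{k^*}$, where $k^*$ does not depend on the target accuracy. We prove that

$$k^*=1\quad(K=2),\qquad k^*\asymp\{\log(1/\gamma)\}^{1/2}\quad(K\ge3).$$

Thus, with two treatments, a weaker treatment effect changes only the constant in the required sample size. With three, it changes the power of $s$. The lower bound holds in randomized trials with Lipschitz outcome models that depend only on the linear scores. The upper bound allows observational data and arbitrary dependence of the outcomes on other covariates. We also give a test for driving factors with a corresponding computational lower bound.

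Our procedure builds a subspace from conditional moments. This idea, and its connection with query lower bounds, are due to Diakonikolas, Iakovidis, Kane and Zarifis (2025) and Damian et al. (2025); see Chen et al. (2025) for sparse single-index models. The main new step is to determine the moment order for treatment rules. For this we use the rational sign approximations of Newman (1964) and Beigel et al. (1995), together with a quantitative form of the obstruction to representing an intersection of halfspaces by a polynomial (Minsky and Papert, 1969; O'Donnell and Servedio, 2010; Sherstov, 2013).

## 2 Method

### 2.1 Linear rules and convex surrogates

We observe $n$ independent copies of $(X,A,Y)$, where $X\in R^p$, $A\in\{1,\ldots,K\}$ and $Y\in[0,1]$. Write $\pi(a;x)=\mathrm{pr}(A=a\mid X=x)$ and $Q(a;x)=E(Y\mid X=x,A=a)$. Under consistency and no unmeasured confounding, a rule $D$ has value $V(D)=E\,Q(D(X);X)$. Its regret is $V(D_{\rm opt})-V(D)$. We assume that

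$$D_{\rm opt}(x)=\arg\max_a x^\top\beta_a .$$

Only differences between scores matter, so we take the rows of $B=(\beta_1,\ldots,\beta_K)$ to lie in $\mathbb H=\{u\in R^K:\sum_a u_a=0\}$. This space has dimension $r=K-1$. A covariate is a *driving factor* if its row of $B$ is nonzero.

The following observation shows what can go wrong with a surrogate.

**Lemma 1.** *Suppose that $A$ is independent of $X$, that $Y$ is binary, and that each $Q(a;X)$ is uncorrelated with every polynomial in $X$ of degree at most $k$. Let $l(f;A,Y)$ be finite and convex in $f\in R^K$. Then every polynomial score $f(X)$ of degree at most $k$ satisfies*

$$E\,l\{f(X);A,Y\}\ge E\,l\{Ef(X);A,Y\}.$$

*Proof.* Let $v(A,Y)$ be a subgradient at $Ef(X)$. Since $E\{v(A,Y)\mid X\}$ is affine in $Q(\cdot;X)$, we have $E[v(A,Y)^\top\{f(X)-Ef(X)\}]=0$. Apply the subgradient inequality. ∎

For example, let $X\sim N(0,I_p)$, and let $\beta_1,\beta_2,\beta_3$ have equal lengths and lie at angles of $120^\circ$ in a plane. Let $\phi_a$ be the angle between $\beta_a$ and the projection of $x$ onto that plane. Set

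$$Q(a;x)=\begin{cases}1,&\phi_a<60^\circ,\\ (2-\sqrt3)/4,&60^\circ\le\phi_a<90^\circ,\\ 7/8,&\phi_a\ge90^\circ.\end{cases}$$

The optimal rule is linear, and the best treatment beats each alternative by at least $1/8$. Integration over the angle gives $E\{Q(a;X)X\}=0$. In a randomized trial with binary outcomes, therefore, no loss in Lemma 1 prefers any linear score to a constant. Theorem 3 produces such examples for every degree $k$.

### 2.2 Estimation by conditional moments

Fit $\widehat\pi$ and $\widehat Q$ on a separate sample, as in Chernozhukov et al. (2018), and regard them as fixed. Define

$$\widehat W_a=\widehat Q(a;X)+\frac{I\{A=a\}\{Y-\widehat Q(a;X)\}}{\widehat\pi(a;X)},\qquad \eta=\max_a\big\|E(\widehat W_a\mid X)-Q(a;X)\big\|_{L_2}.$$

The difference inside the norm equals $(\pi-\widehat\pi)(Q-\widehat Q)/\widehat\pi$. In particular, $\eta=0$ when the propensity is known.

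Let $h_m$ and $h_\alpha$ denote the orthonormal univariate and multivariate Hermite polynomials. Let $H_m(x)$ be the symmetric tensor satisfying $\langle H_m(x),v^{\otimes m}\rangle=h_m(v^\top x)$ for unit vectors $v$. Tensor norms are Frobenius norms, and $\mathrm{mat}(T)$ is the $p\times p^{m-1}$ flattening of $T$.

Suppose that the directions found so far are the orthonormal columns of $U$, and put $\Pi=I-UU^\top$. We look for new directions in

$$T_{a,\alpha,m}=E\{Q(a;X)\,h_\alpha(U^\top X)\,\Pi^{\otimes m}H_m(X)\},\qquad |\alpha|\le J,\quad 1\le m\le k. \tag{1}$$

> **Algorithm 1: Estimation of the rule.** The tuning parameters are $k,J,R,\lambda,\epsilon'$.
>
> 1. Split the data into $R+1$ equal folds. Start with $U$ empty.
> 2. On each of the first $R$ folds in turn, do the following.
>    - (a) Replace $Q(a;X)$ by $\widehat W_a$ in (1). Estimate each entry by a median of means over order $\log p$ blocks, obtaining $\widehat T_{a,\alpha,m}$.
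>    - (b) For each $(a,\alpha,m)$, let $\widetilde T$ minimize $\|T\|$ subject to $\|T-\widehat T\|_\infty\le\lambda$ and $U^\top\mathrm{mat}(T)=0$. Use zero if this is infeasible.
>    - (c) Form $M=\sum_{a,\alpha,m}\mathrm{mat}(\widetilde T)\mathrm{mat}(\widetilde T)^\top$. Append its $R$ leading eigenvectors to $U$, omitting those with eigenvalue zero.
> 3. Consider the rules $x\mapsto\arg\max_a(\Theta^\top U^\top x)_a$, with $\Theta$ in an $\epsilon'$-net of $\{\|\Theta\|_F\le K^{1/2}\}$. Return the rule $\widehat D$ that maximizes the average of $\widehat W_{D(X)}$ on the last fold.

The matrix $U$ has at most $R^2$ columns, and step 2(b) is a convex quadratic program. For fixed $k,J,R,\epsilon'$, the running time is polynomial in $n$ and $p$.

### 2.3 A split score test for driving factors

Let $\delta$ be the Euclidean norm of the first row of $B$. We test $H_0:\delta=0$ with scores that are de-correlated by the known covariate law, as in Candès et al. (2018).

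> **Algorithm 2: Test of $H_0$ at level $\alpha_0$.**
>
> 1. Run Algorithm 1 on half of the data. Set the first row of $U$ to zero, and let $\bar U$ be an orthonormal basis for the resulting column space.
> 2. On the other half, compute the mean $S_{a,m,\alpha}$ and standard deviation $\widehat\sigma_{a,m,\alpha}$ of
> $$\Big(\widehat W_a-K^{-1}\sum_b\widehat W_b\Big)h_m(X_1)\,h_\alpha(\bar U^\top X),\qquad m\ge1,\quad m+|\alpha|\le J'.$$
> 3. If there are $N$ such scores, reject when some $(n/2)^{1/2}|S_{a,m,\alpha}|/\widehat\sigma_{a,m,\alpha}$ exceeds the upper $\alpha_0/(2N)$ standard normal quantile.

## 3 Theoretical properties

Fix $K\ge2$, $\kappa\in(0,1]$ and $\gamma\in(0,1/2]$. Call $q\in[0,1]^K$ *compatible* with $\xi\in\mathbb H$ if

$$q_a-q_b\ge\gamma\min(1,\xi_a-\xi_b)\qquad\text{for }a=\arg\max_c\xi_c\text{ and all }b. \tag{2}$$

Ties will have probability zero. We use the following conditions.

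- **(C1)** $X\sim N(0,I_p)$; $Y$ and $\widehat Q$ lie in $[0,1]$; and $\pi,\widehat\pi\ge\pi_{\min}>0$.
- **(C2)** $B$ has at most $s$ nonzero rows, and the eigenvalues of $G=B^\top B$ on $\mathbb H$ lie in $[\kappa,1]$.
- **(C3)** $Q(\cdot;X)$ is compatible with $B^\top X$ almost surely.

Condition (C2) keeps the treatment regions from degenerating. Condition (C3) allows the advantage of the best treatment to vanish continuously at a boundary. It imposes no smoothness, and it does not restrict the ranking of the inferior treatments. Unless stated otherwise, constants depend on the fixed model and accuracy parameters but not on $n,p,s$.

The threshold is determined by a problem of fixed dimension, in which part of the score is revealed.

**Definition.** Let $Z_1,Z_2$ be independent standard normal vectors in $\mathbb H$. A *reduced model* consists of

- positive semidefinite operators $G_1,G_2$ on $\mathbb H$, with $G_2\ne0$ and $\kappa I\preceq G_1+G_2\preceq I$; and
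- a function $q(Z_1,Z_2)$ that is almost surely compatible with $\xi=G_1^{1/2}Z_1+G_2^{1/2}Z_2$.

The model is *hidden to order $k$* if

$$E[\{q-E(q\mid Z_1)\}P(Z_2)\mid Z_1]=0$$

almost surely for all polynomials $P$ of degree at most $k$. Let $k^*=k^*(K,\kappa,\gamma)$ be the least $k\ge1$ for which no reduced model is hidden to order $k$.

Theorem 3 shows that $k^*$ is finite.

**Theorem 1.** *Assume (C1)–(C3) and fix $\epsilon\in(0,1)$. There are constants $J,R,\epsilon',c,C$ with the following property. Take $k=k^*$ and $\lambda=cs^{-k^*/2}$ in Algorithm 1. If $n\ge Cs^{k^*}\log p$ and $\eta\le c$, then with probability at least $1-1/p$,*

$$\|(I-UU^\top)B\|_{\rm op}\le\epsilon,\qquad V(D_{\rm opt})-V(\widehat D)\le\epsilon .$$

It suffices that either nuisance estimator be consistent in $L_2$. No nuisance rate is required.

For the converse we use statistical queries (Kearns, 1998; Feldman et al., 2017). A query is a function $\phi$ with $E\sup_{a,y}\phi(X,a,y)^2\le1$. An oracle of size $n$ may return any number within $n^{-1/2}$ of $E\phi(X,A,Y)$. A *query algorithm* may randomize, choose its queries adaptively, and perform unlimited computation on the answers. This model covers moment methods and methods based on averaged gradients.

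**Theorem 2.** *There is $\epsilon_0>0$ such that, for every positive integer $\omega$, the following holds with some $c,C>0$. Suppose that $s\ge C$, $p\ge s^3$ and $n\le cs^{k^*}$. For every query algorithm making at most $p^\omega$ queries, there are a randomized trial satisfying (C1)–(C3) and valid oracle answers under which its regret is at least $\epsilon_0$ with probability at least $1-C/p$.*

When the propensity is known, Algorithm 1 is itself a query algorithm. Its proof shows that $O(p^{k^*})$ queries to an oracle of size $Cs^{k^*}$ suffice. Hence Theorems 1 and 2 locate the query threshold up to a constant factor. The factor $\log p$ pays for answering all queries simultaneously from data.

**Theorem 3.** *If $K=2$, then $k^*=1$. If $K\ge3$, there are $c,C>0$ depending only on $K$ and $\kappa$ such that*

$$k_0:=\big\lceil c\{\log(1/\gamma)\}^{1/2}\big\rceil\ \le\ k^*\ \le\ C\{\log(1/\gamma)\}^{1/2}.$$

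*Moreover, for every $G$ allowed by (C2), some reduced model with $G_1=0$ and $G_2=G$ is hidden to order $k_0-1$. Its function $q$ can be taken to be a Lipschitz function of $\xi$ with values in $[1/4,3/4]$.*

**Remark 1.** The obstruction is computational. For fixed $K$, the sparse linear rules have combinatorial dimension $O(s\log p)$. By uniform convergence, exhaustive value search has vanishing regret when $n/(s\log p)\to\infty$ and $\eta\to0$. Theorem 3 also shows that no special configuration of treatments is responsible: every $G$ admits hard outcome models.

For testing, we add an index condition.

- **(C4)** The contrasts $\tau_a(x)=Q(a;x)-K^{-1}\sum_bQ(b;x)$ depend on $x$ only through $B^\top x$, and $\mathrm{var}(Y\mid X,A)\ge\sigma_{\min}^2$ for a constant $\sigma_{\min}^2\in(0,3/16]$.

The link functions and the main effect remain unknown.

**Theorem 4.** *Assume (C1)–(C4), $n,p\to\infty$ and $n^{1/2}\eta\to0$. Tune Algorithm 1 for $\epsilon=(\kappa/2)^{1/2}$. There is a constant $J'$ such that, uniformly over the model:*

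*(i) Algorithm 2 has asymptotic size at most $\alpha_0$, whatever the value of $s$.*

*(ii) Its power tends to one if $n\ge Cs^{k^*}\log p$ and $n^{1/2}\delta\to\infty$.*

*Conversely:*

*(iii) Let $K\ge3$, $s\ge C$, $p\ge s^3$ and $n\le cs^{k_0}$. Every test of $\delta=0$ against $\delta\ge(\kappa/s)^{1/2}$ based on at most $p^\omega$ queries has worst-case type I and type II errors summing to at least $1-C/p$.*

The size $s^{-1/2}$ in (iii) is that of a typical nonzero row of $B$. Both exponents in Theorem 4 have order $\{\log(1/\gamma)\}^{1/2}$, but we do not claim that they coincide under (C4).

## 4 Discussion

The link between convex surrogates and linear rules does not survive the addition of a third treatment. Enlarging the scores to polynomials of a fixed degree does not restore it for all effect sizes, by Lemma 1 and Theorem 3. By Theorem 2, no other query algorithm restores a fixed power of $s$. The growth of the exponent is nevertheless slow, and a procedure based on convex programs attains it.

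Several limitations should be kept in mind. The lower bounds concern query algorithms, not all polynomial-time algorithms. The upper bounds use a standard Gaussian design. Their tuning constants come from compactness and may be very large, so the procedures establish what is attainable rather than provide ready software; we report no numerical study. The dependence of $k^*$ on $K$, the extension to discrete covariates, and the best regret rate above the threshold are not determined here.

## Supplementary materials

We use three elementary facts.

**(F1)** Compatibility is preserved by conditional expectation given any information that determines $\xi$. Indeed, for fixed $\xi$ the compatible vectors form a closed convex set.

**(F2)** Suppose that $G_i^{(J)}\to G_i$, that $G_1+G_2\succeq\kappa I$, and that uniformly bounded functions $q^{(J)}$ converge weakly in $L_2$ to $q$. Then (2) passes to the limit. To see this, multiply (2) by the indicator that $a$ is best. This indicator converges boundedly and almost surely, because limiting ties have probability zero.

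**(F3)** Let $0\ne v\in\mathbb H$. For large positive $t$, the maximizers of $u+tv$ lie in $\arg\max_a v_a$. For large negative $t$, they lie in the disjoint set $\arg\min_a v_a$. Both statements persist under small perturbations of $u+tv$.

### S1 Proof of Theorem 1

**Lemma 2.** *For every $\epsilon'>0$ there are $J$ and $c_0>0$, independent of $p$, $s$ and $U$, such that $\|\Pi B\|_{\rm op}\ge\epsilon'$ implies*

$$\sum_a\sum_{|\alpha|\le J}\sum_{m=1}^{k^*}\big\|(B^\top)^{\otimes m}T_{a,\alpha,m}\big\|^2\ge c_0 .$$

*Proof.* Put $G_1=B^\top UU^\top B$ and $G_2=B^\top\Pi B$. Write

$$B^\top UU^\top X=G_1^{1/2}Z_1,\qquad B^\top\Pi X=G_2^{1/2}Z_2,$$

completing $Z_1,Z_2$ with independent normal variables on the kernels of $G_1,G_2$. By (F1), $q=E\{Q(\cdot;X)\mid Z_1,Z_2\}$ defines a reduced model. Set

$$\mathcal M_{a,\alpha,m}=E\{q_a\,h_\alpha(Z_1)\,(G_2^{1/2})^{\otimes m}H_m(Z_2)\}.$$

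By the definition of $H_m$ and polarization, $(G_2^{1/2})^{\otimes m}H_m(Z_2)=(B^\top\Pi)^{\otimes m}H_m(X)$. Polynomials of degree at most $J$ in $Z_1$ are polynomials of degree at most $J$ in $U^\top X$ and the auxiliary variables. Bessel's inequality therefore shows that the sum in the lemma is at least $\sum_{a,|\alpha|\le J,m}\|\mathcal M_{a,\alpha,m}\|^2$.

If the lemma fails, then for every $J$ there is a reduced model with $\|G_2\|_{\rm op}\ge\epsilon'^2$ for which this last sum is at most $1/J$. Pass to a subsequence along which the operators converge and $q$ converges weakly. By (F2), the limit is a reduced model. It has $\mathcal M_{a,\alpha,m}=0$ for every $\alpha$ and $1\le m\le k^*$.

The $h_\alpha$ are complete. Hence, given $Z_1$, the function $q$ is uncorrelated with all polynomials in $G_2^{1/2}Z_2$ of degree at most $k^*$. Replace $q$ by $E(q\mid Z_1,G_2^{1/2}Z_2)$. This gives a reduced model hidden to order $k^*$, a contradiction. ∎

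Let $\epsilon'$ be a sufficiently small multiple of $\epsilon$. Take $J,c_0$ from Lemma 2 and $R=\lceil32K^2/c_0\rceil$. In each round, the number of triples $(a,\alpha,m)$ is at most a constant $N_0$.

Condition on the previous rounds. Let $T^\dagger$ be (1) with $\widehat W_a$ in place of $Q(a;X)$. For $\eta\le1$, Bessel's inequality gives

$$\sum\|T^\dagger-T\|^2\le K\eta^2,\qquad \sum\|T^\dagger\|^2\le4K .$$

The variables averaged in step 2(a) have bounded second moments. Indeed, $\widehat W_a$ is bounded, while $h_\alpha(U^\top X)$ and any entry of $\Pi^{\otimes m}H_m(X)$ are independent with second moments at most one. The median-of-means inequality and a union bound give

$$\|\widehat T-T^\dagger\|_\infty\le C'(\log p/n)^{1/2}\le\lambda$$

in all rounds, with probability at least $1-1/(2p)$.

On this event, $T^\dagger$ is feasible in step 2(b). Thus $\|\widetilde T\|\le\|T^\dagger\|$ and $\|\widetilde T-T^\dagger\|_\infty\le2\lambda$. It follows that $\mathrm{tr}\,M\le4K$, and also $MU=0$.

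Contraction with $B$ involves only $s^m$ entries of a tensor, and $\|B\|_{\rm op}\le1$. If $\|\Pi B\|_{\rm op}\ge\epsilon'$, we therefore have

$$\{\mathrm{tr}(B^\top MB)\}^{1/2}\ge\Big\{\sum\|(B^\top)^{\otimes m}\widetilde T\|^2\Big\}^{1/2}\ge c_0^{1/2}-K^{1/2}\eta-2\lambda(N_0s^{k^*})^{1/2}\ge c_0^{1/2}/2$$

for small enough $c$.

Let $U_+$ contain the appended eigenvectors. They are orthogonal to $U$, and all remaining eigenvalues are at most $4K/R$. Since $\|B\|_F^2<K$,

$$c_0/4\le4K\|U_+^\top B\|_F^2+4K^2/R,$$

so $\|U_+^\top B\|_F^2\ge c_0/(32K)\ge K/R$. This cannot occur in all $R$ rounds, because the total is at most $\|B\|_F^2$. As $\|\Pi B\|_{\rm op}$ never increases, it is below $\epsilon'$ at the end.

The net now contains $\Theta$ with $\|U\Theta-B\|_F\le(K^{1/2}+1)\epsilon'$. Each contrast $\beta_a-\beta_b$ has norm at least $(2\kappa)^{1/2}$, and two Gaussian halfspaces disagree with probability proportional to their angle. The corresponding rule thus has regret at most $C_0\epsilon'$, with $C_0=C_0(K,\kappa)$.

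The net has bounded size, and each estimated value has bias at most $K\eta$. By Hoeffding's inequality, with probability at least $1-1/(2p)$, step 3 adds at most $2K\eta+\epsilon'$ to this regret. This proves the theorem. ∎

### S2 Proof of Theorem 2

Take a reduced model hidden to order $k-1$; one exists for $k=k^*$. Identify $\mathbb H$ with $R^r$. Form disjoint blocks $X^{(0)},\ldots,X^{(p')}$ of $r$ covariates each, where $p'=\lfloor p/r\rfloor-1$. Put $s'=\lfloor s/r\rfloor-1$.

For $S\subset\{1,\ldots,p'\}$ with $|S|=s'$, define

$$Z_1=X^{(0)},\qquad Z_S=s'^{-1/2}\sum_{i\in S}X^{(i)},\qquad Q_S(a;X)=q_a(Z_1,Z_S).$$

Let $A$ be uniform and independent of $X$, and let $Y$ be Bernoulli with mean $Q_S(A;X)$. This trial satisfies (C1)–(C3) with $B^\top X=G_1^{1/2}Z_1+G_2^{1/2}Z_S$. Define a reference trial in the same way from $Q_0=E(q\mid Z_1)$.

Put $F_S=Q_S-Q_0$, viewed in $L_2(X,A)$. Its norm is at most one, and its Hermite expansion in $Z_S$ starts at degree $k$ or higher. The cross-covariance of $Z_S$ and $Z_{S'}$ is $(|S\cap S'|/s')I$. Mehler's formula gives

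$$0\le\langle F_S,F_{S'}\rangle\le(|S\cap S'|/s')^k. \tag{3}$$

For any query, $E_S\phi-E_0\phi=\langle\Phi,F_S\rangle$, where $\Phi(x,a)=\phi(x,a,1)-\phi(x,a,0)$ has norm at most two.

Set $j=k+3\omega+6$ and $t^2=8(j/s')^k$. For uniform $S'$ and any $S$,

$$\mathrm{pr}(|S\cap S'|\ge j)\le(s'^2/p')^j\le(2p^{-1/3})^j .$$

Suppose that a fraction $b>0$ of the sets satisfy $\langle\Phi,F_S\rangle>t$. Average $F_S$ over those sets and apply Cauchy–Schwarz and (3):

$$t^2\le4(j/s')^k+4b^{-1}(2p^{-1/3})^j.$$

Therefore $b\le s^k(2p^{-1/3})^j\le2^jp^{-\omega-2}$. The same bound holds for $-\Phi$.

Choose $c$ so that $n\le cs^k$ implies $t\le n^{-1/2}$. Let the oracle answer $E_0\phi$ whenever that answer is valid. Apply the preceding bound to the queries generated by the answers $E_0\phi$. Except with probability $O(p^{-2})$ over uniform $S$, the algorithm behaves exactly as in the reference trial.

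Let $D$ be its output in that trial. Apply the same bound to the additional query $yI\{a=D(x)\}$. With the same order of exceptional probability,

$$V_S(D)\le V_0(D)+Kt\le E\max_aE(q_a\mid Z_1)+Kt .$$

It remains to show that

$$2\epsilon_0:=E\max_aq_a-E\max_aE(q_a\mid Z_1)$$

is positive. If it were zero, the almost surely unique maximizer of $q$, which is $\arg\max_a\xi_a$, would be a function of $Z_1$. This contradicts (F3), applied to a nonzero vector in the range of $G_2$.

For large $s$ we have $Kt\le\epsilon_0$. Averaging over $S$ and the algorithm's randomness gives the required trial. ∎

### S3 Proof of Theorem 3

Throughout this section, constants depend only on $K$ and $\kappa$.

#### S3.1 The lower bound

Let $K\ge3$, so that $r\ge2$, and let $\xi\sim N(0,G)$. Fix a treatment $a$ and put $y=(\xi_a-\xi_b)_{b\ne a}\in R^r$. The eigenvalues of its covariance lie in $[\kappa,K]$.

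Let $\sigma(y)=1$ on the positive orthant and $\sigma(y)=-1$ elsewhere. Let $\mathcal G$ consist of the 1-Lipschitz functions $g:R^r\to[0,1]$ that vanish on the coordinate hyperplanes.

**Lemma 3.** *There is $C$ such that every polynomial $P$ of degree at most $k$, where $k\ge1$, satisfies*

$$\sup_{g\in\mathcal G}E(\sigma gP)\ge\gamma_k\|P\|_{L_2},\qquad \gamma_k=e^{-Ck^2}.$$

*Proof.* Choose $\varrho>1$, depending only on $r$, so large that

$$\sum_{d\in\mathbb Z^r\setminus\{0\}}2^{\|d\|_1}\varrho^{-\|d\|_2^2/2}\le1/2. \tag{4}$$

Write $P=\sum_\beta c_\beta y^\beta=\sum_\beta\widetilde c_\beta\widetilde y^\beta$, where $\widetilde y=\varrho^ky$. Choose $\alpha$ to maximize $|\widetilde c_\alpha|\varrho^{\|\alpha\|_2^2/2}$.

Consider the $2^r$ boxes, one in each orthant, defined by $\varrho^{\alpha_i}\le|\widetilde y_i|\le2\varrho^{\alpha_i}$ for all $i$. On each of them,

$$\frac{|\widetilde c_\beta\widetilde y^\beta|}{|\widetilde c_\alpha\widetilde y^\alpha|}\le2^{\|\beta-\alpha\|_1}\varrho^{(\|\alpha\|_2^2-\|\beta\|_2^2)/2+\alpha^\top(\beta-\alpha)}=2^{\|\beta-\alpha\|_1}\varrho^{-\|\beta-\alpha\|_2^2/2}.$$

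By (4), $P$ has the sign of $c_\alpha y^\alpha$ on these boxes, and

$$|P|\ge\tfrac12|\widetilde c_\alpha|\varrho^{\|\alpha\|_2^2}\ge\tfrac12\varrho^{-k^2}\max_\beta|c_\beta| .$$

A monomial is positive on none, half or all of the boxes. The function $-\sigma$ is positive on exactly $2^r-1$ of them. Since $r\ge2$, there is a box on which $\sigma P>0$.

Let $g$ be the distance to the complement of this box. In the $y$ coordinates, the box lies in $[-2,2]^r$ and has sides between $\varrho^{-k}$ and one. Hence $g\in\mathcal G$ and

$$E(\sigma gP)\ge c\varrho^{-k^2-(r+1)k}\max_\beta|c_\beta| .$$

Finally, Gaussian moment bounds give $\|P\|_{L_2}\le(k+1)^r(Ck)^{k/2}\max_\beta|c_\beta|$. ∎

Let $\mathcal P_k$ be the orthogonal projection onto polynomials of degree at most $k$. The set $\{\mathcal P_k(\sigma g):g\in\mathcal G\}$ is convex, and it is compact by the Arzelà–Ascoli theorem. By Lemma 3 and separation, it contains the ball of radius $\gamma_k$ in this polynomial space.

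Put $q_a^0=-\min(1,\max_b\xi_b-\xi_a)$, which has norm at most one. For each $a$, with $\sigma_a$ the corresponding sign function, choose $g_a$ such that $\mathcal P_k(\sigma_ag_a)=-\gamma_k\mathcal P_kq_a^0$. Define

$$q_a=\tfrac12+\tfrac18(\gamma_kq_a^0+\sigma_ag_a).$$

These functions are Lipschitz and take values in $[1/4,3/4]$. Each $q_a-1/2$ is orthogonal to all polynomials of degree at most $k$. Where $a$ is best,

$$q_a-q_b=\tfrac18\{\gamma_k\min(1,\xi_a-\xi_b)+g_a+g_b\}.$$

Thus (2) holds whenever $\gamma\le\gamma_k/8$. For small enough $c$, this covers $k=k_0-1$ when $k_0\ge2$. When $k_0=1$, take $q=3/4+\gamma q^0$. This proves the lower bound and the last assertion of the theorem.

#### S3.2 The upper bound

Fix a reduced model, and write $\mu=G_1^{1/2}Z_1$.

*Step 0: $G_1$ is nonsingular, or $K=2$.* Choose $a,b$ such that $\xi_a-\xi_b$ has positive conditional variance $\varsigma^2$ given $Z_1$. If the model is hidden to order one, then

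$$E\{(q_a-q_b)(\xi_a-\xi_b)\mid Z_1\}=(\mu_a-\mu_b)E(q_a-q_b\mid Z_1)\le|\mu_a-\mu_b| .$$

Let $\mu_a-\mu_b\to0$ and $\mu_a-\mu_c\to\infty$ for all $c\ne a,b$. Every neighborhood of this regime has positive probability. The conditional probability that $a$ or $b$ is best tends to one. By (2), the left side has lower limit at least $\gamma E\{\varsigma|\zeta|\min(1,\varsigma|\zeta|)\}>0$, where $\zeta\sim N(0,1)$. This is a contradiction. In particular, $k^*=1$ for $K=2$.

From now on $G_1$ is singular, so $\mathrm{tr}\,G_2\ge\kappa$. Let $m$ be a positive integer and $L^2=Mm$, where $M\ge1$ will be fixed in Step 3.

*Step 1: Choosing the value of $Z_1$.* Write $z=Z_2$ and $\xi_a=\mu_a+v_a^\top z$. Then $\|v_a\|\le1$, $\sum_av_a=0$ and $\sum_a\|v_a\|^2\ge\kappa$. Consequently,

$$\max_b\|v_a-v_b\|^2\ge\kappa/K\qquad\text{for every }a. \tag{5}$$

Let $\mathcal A$ contain one representative treatment for each distinct value of $v_a$. A union bound for a random direction gives a unit vector $w$ and $\rho=\rho(K)>0$ such that

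$$|w^\top(v_a-v_b)|\ge48\rho\|v_a-v_b\|\qquad\text{for all }a,b.$$

Label $\mathcal A$ as $1,2,\ldots$ in increasing order of $w^\top v_a$. Choose $\nu\in\mathbb H$ so that the lines $t\mapsto\nu_a+tw^\top v_a$ with consecutive labels $a,a+1$ cross at $t=a+1/2$. Give each treatment outside $\mathcal A$ an intercept one less than that of its representative. Then $\|\nu\|\le C$. By summing consecutive differences, at $t=a$ line $a$ exceeds line $b\in\mathcal A$ by at least $24\rho\|v_a-v_b\|$.

Put

$$y=(G_1+G_2)^{-1}\nu,\qquad z_a=L(G_2^{1/2}y+aw),$$

so that $\|z_a\|\le C_1L$. If $\mu=LG_1y$, then at $z=z_a$ we have $\xi=L(\nu+aG_2^{1/2}w)$. The vector $LG_1y$ belongs to the support of $\mu$. Hence, on a set of values of $Z_1$ with positive probability, treatments outside $\mathcal A$ are never best, and

$$\xi_a-\xi_b\ge12\rho L\|v_a-v_b\|\qquad\text{if }a,b\in\mathcal A,\quad\|z-z_a\|\le6\rho L. \tag{6}$$

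Fix such a value at which compatibility and any assumed hiddenness hold. All expectations below are over $z$.

Let $a\in\mathcal A$ minimize $Eq_a$, and put $u=z-z_a$. For distinct $b,c\in\mathcal A$, define

$$t_{bc}=\frac{\xi_b-\xi_c}{L\|v_b-v_c\|}.$$

This affine function has gradient norm $1/L$. By (6), it vanishes between $z_b$ and $z_c$. Therefore $|t_{bc}|\le2C_1+\|u\|/L$.

*Step 2: Polynomials with the correct signs.* Fix an integer $\ell$ with $9^\ell\ge4K$. Define

$$N(t)=\prod_{i=0}^m(2^{-i}+t)^{2\ell}\prod_{i=1}^m(1+2^{-i}t)^{2\ell}.$$

This nonnegative polynomial has degree at most $6\ell m$. It satisfies $N(t)\le(1+|t|)^{6\ell m}$, and $N(t)\ge\min(1,t)^{6\ell m}$ for $t>0$. Moreover,

$$N(-t)\le9^{-\ell}N(t)\qquad(2^{-m}\le t\le2^m). \tag{7}$$

Indeed, no factor is larger at $-t$ than at $t$, and $|2^i-t|/(2^i+t)\le1/3$ when $2^i\le t\le2^{i+1}$.

Let $j$ be the least even integer exceeding $C_2L^2$, where $C_2$ is specified in Step 3. With all treatment indices in $\mathcal A$, put

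$$F_0=\prod_{b<c}t_{bc}^{2m}\{N(t_{bc})+N(-t_{bc})\},\qquad F=(1+z_a^\top z/j)^jF_0,$$

$$\psi_b=\prod_{c\ne b}\frac{N(t_{bc})}{N(t_{bc})+N(-t_{bc})},\qquad P_b=F\Big(\psi_b-|\mathcal A|^{-1}\sum_c\psi_c\Big).$$

The denominators cancel, so each $P_b$ is a polynomial of degree at most $j+Cm$. Also $F\ge0$, $|P_b|\le F$ and $\sum_bP_b=0$.

Let $\mathcal E$ be the event that $2^{-m}\le|t_{bc}|\le2^m$ for all pairs. On $\mathcal E$, (7) gives $\psi_b\ge1/2$ for the best treatment and $\psi_b\le1/(4K)$ for every other treatment. Thus

$$P_b\le-F/(4K)\qquad\text{on }\mathcal E,\text{ whenever }b\text{ is not best}. \tag{8}$$

*Step 3: Where $F$ puts its mass.* Until $M$ is fixed, constants in this step do not depend on $M$. Put $\theta=z_a^\top z$. Since $\theta^2\le2\|z_a\|^4+2\|z_a\|^2\|u\|^2$, we can choose $C_2$ so that

$$\theta^2/j\le\rho^2L^2/2+\|u\|^2/4,$$

and so that $|\theta|\le j/2$ whenever $\|u\|\le\rho L$.

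For even $j$, the inequality $(1+x)^2\le e^{2x+x^2}$ gives

$$(1+\theta/j)^j\le e^{\theta+\theta^2/(2j)}\qquad\text{for all }\theta.$$

If $|\theta|\le j/2$, we also have $(1+\theta/j)^j\ge e^{\theta-\theta^2/j}$. Writing $\varphi$ for the standard normal density and $\Lambda=e^{\|z_a\|^2/2}$, we have $e^\theta\varphi(z)=\Lambda\varphi(u)$.

The bounds on $N$ and $t_{bc}$, together with $L^2\ge m$, give

$$F_0\le\{C(1+\|u\|/L)\}^{Cm}\le C^me^{\|u\|^2/8}.$$

Outside $\mathcal E$, this bound holds with an additional factor $4^{-m^2}$. If some $|t_{bc}|<2^{-m}$, use its factor $t_{bc}^{2m}\le4^{-m^2}$. If some $|t_{bc}|>2^m$, use $1\le4^{-m^2}t_{bc}^{2m}$. Combining these bounds,

$$F(z)\varphi(z)\le\Lambda C^me^{\rho^2L^2/4-\|u\|^2/4}\times\begin{cases}1,&z\in\mathcal E,\\4^{-m^2},&z\notin\mathcal E.\end{cases} \tag{9}$$

For a lower bound, consider the ball $\|u\|\le\rho L$. Each $t_{bc}$ has gradient norm $1/L$. Hence there is a subset $\mathcal B$ of at least half its volume on which $c\le|t_{bc}|\le C$ for every pair. For $m$ above a constant, $\mathcal B\subset\mathcal E$. On $\mathcal B$ we have $F_0\ge C^{-m}$ and $\theta^2/j\le\rho^2L^2$. It follows that

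$$I_0:=E(F1_{\mathcal B})\ge\Lambda C^{-m}e^{-2\rho^2L^2}. \tag{10}$$

Integrating (9) outside the ball $\|u\|\le6\rho L$ gives at most $\Lambda C^me^{-4\rho^2L^2}$. By (10), this is at most $C^me^{-2\rho^2Mm}I_0$. We can therefore fix $M$ so that

$$E(F1_{\{\|u\|>6\rho L\}})\le I_0/(8K). \tag{11}$$

With $M$ fixed, (9) and (10) also give

$$E(F1_{\mathcal E^c})\le4^{-m^2}C_3^mI_0. \tag{12}$$

The polynomials $P_b$ now have degree at most $C_4m$.

*Step 4: The contradiction.* Take $m$ large enough that $4^{-m^2}C_3^m\le1/(8K)$. By (6), treatment $a$ is best throughout $\|u\|\le6\rho L$. Equations (8), (11) and (12) imply $EP_b\le0$ for every $b\ne a$.

If the model is hidden to order $C_4m$, our choice of $a$ therefore gives

$$E\sum_bq_bP_b=\sum_bEq_b\,EP_b=\sum_{b\ne a}(Eq_b-Eq_a)EP_b\le0. \tag{13}$$

On the other hand, if $a^*$ is the best treatment at $z$, then

$$\sum_bq_bP_b=\sum_{b\ne a^*}(q_{a^*}-q_b)(-P_b).$$

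This is nonnegative on $\mathcal E$ by (2) and (8). On $\mathcal B$ it is at least $c\gamma F$, by (2), (5), (6) and (8). Outside $\mathcal E$ it is at least $-KF$. Thus

$$E\sum_bq_bP_b\ge\big(c\gamma-K4^{-m^2}C_3^m\big)I_0 .$$

The right side is positive for $m=\lceil C\{\log(1/\gamma)\}^{1/2}\rceil$ with $C$ large enough, contradicting (13). Hence $k^*\le C_4m$. ∎

### S4 Proof of Theorem 4

*Part (i).* Condition on the first half of the data. The number of scores is bounded. Under $H_0$, the variable $X_1$ is independent of $(\tau(X),\bar U^\top X)$. Therefore

$$\theta_{a,m,\alpha}:=E\{\tau_a(X)h_m(X_1)h_\alpha(\bar U^\top X)\}=0\qquad(m\ge1).$$

By Cauchy–Schwarz, the mean of each score differs from $\theta_{a,m,\alpha}$ by at most $2\eta=o(n^{-1/2})$. Its summands have uniformly bounded fourth moments. Their variances are bounded away from zero by overlap and (C4). The Berry–Esseen theorem, consistency of the sample variances and Bonferroni's inequality prove (i).

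*Part (ii).* Put $Z=G^{-1/2}B^\top X$, a standard normal vector in $\mathbb H$. By (C4), $\tau$ is a function of $Z$. Let $\tau^{[J]}$ be its projection onto polynomials of degree at most $J$. We claim that there are $J'$ and $c>0$ such that

$$\sum_a\|\partial_v\tau_a^{[J']}\|_{L_2}^2\ge c\|v\|^2\qquad\text{for all }v\in\mathbb H, \tag{14}$$

uniformly over the model.

Suppose not. The left side is nondecreasing in the degree. Passing to a subsequence in $(G,v,\tau)$ and using (F2), we obtain a unit vector $v$ and a bounded $\tau$ that satisfies (2), with $\partial_v\tau^{[J]}=0$ for every $J$. Then $\tau$ is almost everywhere constant along lines parallel to $v$. Its unique maximizing coordinate is that of $G^{1/2}Z$, which contradicts (F3). This proves (14).

Differentiation in $x_1$ corresponds to $v=G^{-1/2}B^\top e_1$, and $\|v\|\ge\delta$. Hence

$$\sum_a\|\partial_{x_1}\tau_a^{[J']}\|_{L_2}^2\ge c\delta^2 .$$

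Let $P_{\mathcal L}$ project onto the span of $e_1$ and $\bar U$, which contains the columns of $U$. On the event in Theorem 1, every vector $x$ in the column space of $B$ satisfies $\|P_{\mathcal L}x\|^2\ge\|x\|^2/2$.

Conditional expectation given $P_{\mathcal L}X$ applies $P_{\mathcal L}^{\otimes m}$ to each Hermite coefficient tensor of order $m$. It therefore retains at least the fraction $2^{-J'}$ of the squared norm of any polynomial in $B^\top X$ of degree at most $J'$. It also commutes with $\partial_{x_1}$, because $P_{\mathcal L}e_1=e_1$. Consequently,

$$\sum_{a,\ m+|\alpha|\le J'}m\,\theta_{a,m,\alpha}^2=\sum_a\big\|\partial_{x_1}E(\tau_a^{[J']}\mid P_{\mathcal L}X)\big\|_{L_2}^2\ge2^{-J'}c\delta^2 .$$

Some score thus has $|\theta_{a,m,\alpha}|\ge c'\delta$. Its bias is $o(n^{-1/2})$, its sampling error is $O_p(n^{-1/2})$, and its sample standard deviation is $O_p(1)$. This proves (ii).

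*Part (iii).* Apply the construction in S2 with $k=k_0$ to the reduced model of S3.1. These trials satisfy (C4), because $G_1=0$ and $q\in[1/4,3/4]^K$. Arrange the blocks so that $X_1$ belongs to $X^{(1)}$. Then $\delta=0$ if $1\notin S$, and $\delta\ge(\kappa/s)^{1/2}$ if $1\in S$.

The test behaves as in the reference trial except with probability $O(p^{-2})$ over $S$. Each of the events $1\in S$ and $1\notin S$ has probability at least $1/p$. Conditional on either event, the rejection probability therefore differs from that in the reference trial by $O(p^{-1})$. The two error probabilities sum to at least $1-C/p$. ∎
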